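\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Stopping in the Indistinguishable Region:\\ Arbitrary Rankings, Correlated Designs and Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variable ranking such as the Lasso path has an indistinguishable region. It runs from the position $m_0$ just before the first noise variable to the position $m_1$ of the last relevant variable. Jeng, Peng and Lu proposed to stop in this region, analyzed a rule under orthogonal design, and left other designs open. For Gaussian linear regression with known variance, we construct a cut-off by convex programming that is at most $m_1$ with prescribed probability, for every design, coefficient vector and ranking. Our main theorem shows that it is also at least $(1-o(1))m_0$ when $m_0\to\infty$, for every ranking method and with no condition on signal strength. The coefficients are assumed to be i.i.d.\ from an unknown law, with expected support size $s$ of smaller order than the stable rank of the design. We also assume that $p$ is polynomially bounded in the stable rank and that the Gram matrix of the relevant columns has eigenvalues bounded away from zero. For Gaussian designs with well-conditioned covariance and $p$ polynomially bounded in $n$, this covers the whole range $s=o(\min(n,p))$. An extension allows strong common factors, if $m_0$ grows polynomially in $p$, the factors are polynomially fewer than $m_0$, and the coefficients are of at most polynomial size. For worst-case fixed coefficients no rule has both guarantees, even for the Lasso on nearly orthogonal designs.
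\end{abstract}

\section{Introduction}

Let the data follow the linear model
\begin{equation}\label{model}
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,I_n).
\end{equation}
The columns $x_1,\dots,x_p$ of $X$ have unit length, and $p$ may be far larger than $n$. The noise variance is known and has been scaled to one. The variables in $S=\{j:\beta_j\ne0\}$ are relevant, and the others are noise variables.

The Lasso \citep{Tib96} minimizes $\frac12\|y-Xb\|^2+\lambda\|b\|_1$. As $\lambda$ decreases, it ranks the variables by their first entry into the solution. Stepwise regression, posterior inclusion probabilities and importance scores give other rankings. By a \emph{ranking} we mean any permutation $j_1,\dots,j_p$ that is a measurable function of $(X,y)$. Variables that never enter a path are placed after its end. Write $E_k=\{j_1,\dots,j_k\}$ and
\[
m_0=\max\{k:E_k\subseteq S\},\qquad m_1=\min\{k:S\subseteq E_k\}.
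\]
Stopping before $m_0$ gives up relevant variables that cost no error. Stopping after $m_1$ adds only noise.

\citet{LTTT14} attached a covariance statistic $T_k$ to the $k$th knot of the Lasso path. \citet{GWCT16} combined these into the Q statistics $q_k=\exp(-\sum_{j\ge k}T_j)$ and obtained a stopping rule for the case $m_0=m_1$. That case often fails to occur, even for independent Gaussian predictors and very strong signals \citep{Wai09,SBC17,Su18}. \citet{JPL18} therefore proposed to aim at the \emph{indistinguishable region} between $m_0$ and $m_1$. Their goal is a cut-off $\hat k$ such that
\begin{equation}\label{goal}
P\{(1-\delta)m_0\le \hat k\le m_1\}\to1\qquad\text{for every }\delta>0.
\end{equation}
They apply the estimator of \citet{MR06} to the Q statistics. Their analysis is for orthogonal design and postulates an exact exponential law for the covariance statistics of the noise variables. It also requires $|S|=o(m)$ and $m_0\gg\sqrt{\log m}$, where $m=\min(n-1,p)$. They leave general designs as an open problem.

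The inequality $\hat k\le m_1$ alone is well understood. The selective tests of \citet{FTTT15} provide it on the Lasso and forward stepwise paths for any design. Much is also known about power in terms of the size of $\beta$, both for detecting a signal \citep{ITV10,ACP11} and for testing its sparsity \citep{CV21}. For $p<n$, \citet{GN26} estimate where the population path of least angle regression ends. The left inequality in (\ref{goal}) asks for something different. It compares $\hat k$ with the realized success of the ranking, however weak the signals are. We know of no published proof of (\ref{goal}) for correlated designs that does not assume strong signals.

This paper proves (\ref{goal}) for a large class of fixed designs, including designs with $p\gg n$, when the coefficients are i.i.d.\ from an unknown law. The condition $|S|=o(m)$ is kept, with $m$ replaced by the stable rank $p/\|X\|^2$, where $\|\cdot\|$ is the operator norm. We also need $p$ to be polynomially bounded in the stable rank, and the relevant columns not to be nearly collinear. No irrepresentable, coherence or beta-min condition is imposed, and $m_0$ may diverge arbitrarily slowly. Moreover, one rule works for \emph{every} ranking, including a Bayes ranking that knows the law of $\beta$ and has unlimited computing time. We extend the result to designs with strong common factors. We also show that it is false for worst-case fixed coefficients, whatever rule is used.

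The proof does not study the distribution of any solution path. We first show that, on any design, almost all variables ranked before the first noise variable would be significant to an oracle who knows the other coefficients. We then show that a model which omits many of these variables cannot be fitted so that its residual looks like noise.

\section{Method and Theory}\label{sec:method}

Our rule stops as soon as the selected variables admit a fit whose residual looks like noise. This principle appears in \citet{Don88} and \citet{DK01}, and the constraint set below is a relative of that of the Dantzig selector \citep{CT07}.

To allow for common factors, fix an orthogonal projection $\Pi$ of $\R^n$ with a kernel of dimension $d\ge0$. It may depend on $X$ but not on $y$. The basic choice is $\Pi=I$. Another choice removes the first $d$ principal components. Assume that $\ell_j=\|\Pi x_j\|>0$ for all $j$, and label the variables so that $\ell_1\ge\dots\ge\ell_p$. Put
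\[
v_j=\Pi x_j/\ell_j,\qquad V=(v_1,\dots,v_p),\qquad n_*=p/\|V\|^2 ,
\]
so that $n_*$ is the stable rank of $V$. Define weights with sum one by
\[
r_j=\#\{i:\ell_i\ge\ell_j\},\qquad L=\sum_j 1/r_j\le1+\log p,\qquad w_j=1/(Lr_j).
\]
When $\Pi=I$ we have $V=X$, $L=1$ and $w_j=1/p$.

Let $\bar\Phi$ be the standard normal tail function. Fix $\gamma\in(0,1)$, for instance $\gamma=1/2$. For a level $\alpha\in(0,1)$, let $\mathcal C$ be the set of $z\in\R^p$ that satisfy
\begin{align}
\sum_{j=1}^p\Big(\frac{w_j}{2\bar\Phi(|z_j|)}\Big)^{1/\gamma}&\le K:=\Big(\frac{2}{(1-\gamma)\alpha}\Big)^{1/\gamma},\label{Ca}\\
\Big(\sum_{j\le i}z_j^2\Big)^{1/2}&\le\sqrt i+\|V\|\sqrt{2\log(2p/\alpha)},\qquad i=1,\dots,p.\label{Cb}
\end{align}
Constraint (\ref{Ca}) merges $p$-values by a generalized mean, as in \citet{VW20}. It reacts to a few large scores, whereas (\ref{Cb}) reacts to many small ones. The cut-off is
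\begin{equation}\label{rule}
\hat k=\min\{k\ge0:\ V^\top(y-Xb)\in\mathcal C\text{ for some }b\text{ with }\supp(b)\subseteq E_k\}.
\end{equation}
It is well defined, because for $k=p$ the least squares fit of $\Pi y$ makes all scores zero. The set $\mathcal C$ is convex because $\bar\Phi$ is log-concave. Feasibility is monotone in $k$, so bisection finds $\hat k$ from $O(\log p)$ convex feasibility problems. The ranking itself may use all of $y$, not only $\Pi y$.

Our first result bounds $\hat k$ by the position of the last relevant variable.

\begin{theorem}\label{thm:m1}
In model (\ref{model}), $P(\hat k\le m_1)\ge1-\alpha$ for every design, every $\beta$ and every ranking.
\end{theorem}

The proof is in Section \ref{pf:m1}. For the comparison with $m_0$, the relevant variables are located at random. Similar models are used by \citet{CP09} and \citet{ACP11}, and in the simulations of \citet{JPL18}.
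\begin{itemize}
\item[(A1)] $\beta_1,\dots,\beta_p$ are i.i.d.\ and independent of $\varepsilon$, with $P(\beta_j\ne0)=s/p\in(0,1/2]$.
\end{itemize}
The law of the nonzero coefficients is arbitrary and may change with $p$. The rule uses neither this law nor $s$.

An oracle who knows all coefficients except $\beta_j$ can compute
\[
u_j=v_j^\top\Big(y-\sum_{i\ne j}\beta_ix_i\Big)=\ell_j\beta_j+v_j^\top\varepsilon .
\]
For $t>0$ let $\tau_j=\min\{x\ge0:2\bar\Phi(x)\le tw_j\}$, and define
\begin{equation}\label{T}
T=\{j\in S:|u_j|\ge\tau_j\},\qquad \nu(t)=\E|T|.
\end{equation}
Thus $T$ consists of the relevant variables found by the oracle when it tolerates $t$ false discoveries on average. The next result limits what any ranking can achieve before its first mistake. It needs no condition on the design.

\begin{theorem}\label{thm:oracle}
Assume (A1), let $t>0$, and put $\kappa=4L\nu(t)/t$. The following hold for every design and every ranking. If $d=0$, then $\E|E_{m_0}\setminus T|\le\kappa$. If $d\ge1$, then for every $a\in(0,1/2]$,
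\[
\E|E_{m_0}\setminus T|\le4a\,\nu(t)+\frac{4(1+H)(1+\kappa)}{a},\qquad H=\frac d2\log\Big(1+\frac{\E\|X\beta\|^2}{d}\Big).
\]
\end{theorem}

The proof is in Section \ref{pf:oracle}. For $\Pi=I$ the function $\nu$ does not depend on $X$. Theorem \ref{thm:oracle} then gives $\E m_0\le(1+4/t)\nu(t)$ for all designs and all rankings.

We now turn to the main result. Limits are taken as $p\to\infty$ along a sequence of problems satisfying two more conditions.
\begin{itemize}
\item[(A2)] $s=o(n_*)$.
\item[(A3)] For a constant $\phi>0$, $\lambda_{\min}(V_S^\top V_S)\ge\phi$ with probability tending to one.
\end{itemize}
The stable rank can be computed from the design. Condition (A3) involves only the relevant columns.

\begin{theorem}\label{thm:m0}
Assume (A1)--(A3). Let $k_p\le p$ be numbers with $k_p\to\infty$ and $\log(1/\alpha)=o(\log k_p)$. Suppose that one of the following holds:
\begin{itemize}
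\item[(i)] $\Pi=I$ and $\log p=O(\log n_*)$;
\item[(ii)] $k_p\ge p^{c}$, $d\le k_p^{\gamma_0}$ and $\E\beta_1^2\le p^{C}$, for constants $c,C>0$ and $0\le\gamma_0<\gamma$.
\end{itemize}
Then, for every sequence of rankings and every $\delta>0$,
\[
P\{m_0\ge k_p\ \text{and}\ \hat k<(1-\delta)m_0\}\to0 .
\]
In particular, (\ref{goal}) holds if $P(m_0\ge k_p)\to1$ and $\alpha\to0$.
\end{theorem}

The proof is in Section \ref{pf:m0}. In case (i) with $\alpha$ fixed, it gives $\hat k\ge(1-o_P(1))m_0$ whenever $m_0\to\infty$ in probability. In case (ii), $\gamma$ can be taken close to one. The number of factors can then be any fixed power of $k_p$ below the first.

The factor $1-\delta$ is needed only for rankings that do almost as well as the oracle. For the others, the cut-off passes $m_0$, even if $m_0$ stays bounded.

\begin{theorem}\label{thm:strict}
Assume (A1)--(A3) and (i). If $\nu(1)\to\infty$ and $\log(1/\alpha)=o(\log\nu(1))$, then for every sequence of rankings and every $\delta>0$,
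\[
P\{\hat k\le m_0\le(1-\delta)\nu(1)\}\to0 .
\]
\end{theorem}

The proof is in Section \ref{pf:strict}. At the other extreme is a ranking that separates the two kinds of variables perfectly. Theorems \ref{thm:m1} and \ref{thm:m0} immediately give the following.

\begin{corollary}\label{cor:perfect}
Assume the conditions of Theorem \ref{thm:m0} and $\alpha\to0$. If $P(m_0=m_1\ge k_p)\to1$, then $\hat k/|S|\to1$ in probability, and $E_{\hat k}\subseteq S$ with probability tending to one.
\end{corollary}

Our last theorem shows that (A1) cannot be dropped, for this rule or any other.

\begin{theorem}\label{thm:fixed}
Fix an integer $q\ge2$ and rank the variables by the Lasso path. For all large $p$ there are a $p\times p$ design, with all eigenvalues of $X^\top X$ in $[1-q^{-1/2},1+q^{-1/2}]$, and vectors $\beta^0,\beta^1$ with $O(\sqrt p)$ nonzero entries, with the following property. Every cut-off $\tilde k$ with $P_{\beta^0}(\tilde k\le m_1)\ge1-\alpha$ satisfies
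\[
P_{\beta^1}\Big\{m_0\ge\sqrt p\ \text{and}\ \tilde k\le\frac{3q}{3q+1}\,m_0\Big\}\ge1-\alpha-o(1).
\]
\end{theorem}

The proof is in Section \ref{pf:fixed}. These designs satisfy (A2), (A3) and (i), and they are arbitrarily close to orthogonal for large $q$. The obstruction is that Lasso shrinkage can draw in a predictable set of variables whose coefficients are too small to detect.

\section{Examples}

\subsection{Gaussian designs}

Let the rows of the design be independent $N(0,\Sigma)$ vectors, independent of $(\beta,\varepsilon)$, with the eigenvalues of $\Sigma$ bounded away from zero and infinity. Scale the columns to unit length and take $\Pi=I$. Suppose that $\log p=O(\log n)$ and $s=o(\min(n,p))$.

For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ \citep{DS01}. Apply this to the single columns, to the relevant columns, and to the whole matrix or its transpose. With probability tending to one, $n_*\ge c\min(n,p)$ and $\lambda_{\min}(X_S^\top X_S)\ge c$ for a constant $c>0$. Under (A1), Theorems \ref{thm:m0} and \ref{thm:strict} therefore apply conditionally on $X$. The rule does not use $\Sigma$.

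This class contains the independent and autoregressive designs simulated by \citet{JPL18}. For $p\ge n$ it includes the range $n/\log p\ll s\ll n$, in which the Lasso cannot recover the signed support even when $\Sigma=I$ \citep{Wai09}.

\subsection{Designs with common factors}

A single strong factor makes the stable rank of $X$ bounded. For example, let $x_j=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_j$ with $e_0,\dots,e_p$ orthonormal and $0<\rho<1$. Then $p/\|X\|^2\le1/\rho$. If $\Pi$ removes $e_0$, then $V$ has orthonormal columns. So (A3) holds, and (A2) becomes $s=o(p)$.

More generally, suppose that $X$ differs from a matrix $X_0$ by a matrix of rank at most $d$. If $\Pi$ removes the first $d$ left singular vectors of $X$, then $\|\Pi X\|\le\|X_0\|$. Hence $n_*\ge p\,\ell_p^2/\|X_0\|^2$, which can be used to check (A2) in case (ii) of Theorem \ref{thm:m0}.

\section{Conclusion and Discussion}

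The guarantee proposed by \citet{JPL18} does not depend on orthogonality, on a limit law for covariance statistics, or on the Lasso. Under the conditions of Theorem \ref{thm:m0}, one residual check keeps almost everything that a ranking gets right before its first mistake. With probability at least $1-\alpha$ it also stops by the last relevant variable. Theorem \ref{thm:fixed} shows that some assumption of generic coefficients is unavoidable.

Several questions remain. The noise variance is assumed known, and the bound on $m_0-\hat k$ is asymptotic. We have not studied the rule numerically. We do not know whether another rule can dispense with (A2) while keeping (A3). Finally, \citet{JPL18} also consider estimating $m_1$ consistently when $m_1-|S|=o(m_1)$. Corollary \ref{cor:perfect} does this only under perfect separation.

\section{Appendix}

Throughout, $G=V^\top V$ and $z=V^\top\varepsilon\sim N(0,G)$. We write
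\[
\theta_j=\ell_j\beta_j,\qquad \eta=s/p,\qquad \omega=\eta\|G\|=s/n_*,\qquad \pi_j=P(j\in T),\qquad \nu=\nu(t).
\]
Since $G$ is a correlation matrix, $\sum_iG_{ij}^2\le\|G\|$ for each $j$. For nonnegative weights $c_j$, put $\|x\|_c=(\sum_jc_jx_j^2)^{1/2}$.

\subsection{Proof of Theorem \ref{thm:m1}.}\label{pf:m1}

At $k=m_1$ we may take $b=\beta$ in (\ref{rule}). It is therefore enough to show that $P(z\in\mathcal C)\ge1-\alpha$.

If $U$ is uniform on $(0,1)$ and $x>0$, then $\E\min\{1,(x/U)^{1/\gamma}\}\le x/(1-\gamma)$. Each $2\bar\Phi(|z_j|)$ is uniform. If (\ref{Ca}) fails, then
\[
\sum_j\min\Big\{1,\Big(\frac{w_jK^{-\gamma}}{2\bar\Phi(|z_j|)}\Big)^{1/\gamma}\Big\}\ge1 .
\]
By Markov's inequality this has probability at most $K^{-\gamma}/(1-\gamma)=\alpha/2$.

The left side of (\ref{Cb}) is a $\|V\|$-Lipschitz function of $\varepsilon$ with mean at most $\sqrt i$. By Gaussian concentration, each of these $p$ constraints fails with probability at most $\alpha/(2p)$. \qed

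\subsection{Proof of Theorem \ref{thm:oracle}.}\label{pf:oracle}

The probability $P(|x+z_j|\ge\tau)$ increases with $|x|$ and decreases with $\tau$. If $\ell_i\ge\ell_j$, then $\tau_i\le\tau_j$, and so $\pi_i\ge\pi_j$. Hence
\begin{equation}\label{mono}
\eta\ge\pi_1\ge\dots\ge\pi_p,\qquad \pi_j\le\nu/r_j=L\nu w_j .
\end{equation}

Let $Y=\Pi y$. Given $(Y,\beta_{-j})$, the value $u_j$ is known, and the odds of $\beta_j\ne0$ equal $O_j(u_j)$, where
\[
O_j(u)=(1-\eta)^{-1}\,\E\big[1\{\beta_j\ne0\}\exp(\theta_ju-\theta_j^2/2)\big].
\]
The function $\bar O_j(u)=O_j(u)+O_j(-u)$ is a mixture of hyperbolic cosines, so it increases with $|u|$. If $\tau_j>0$, then with $\varphi$ the normal density,
\[
\pi_j=(1-\eta)\int_{\tau_j}^\infty\bar O_j(u)\varphi(u)\,du\ge\tfrac14\,tw_j\,\bar O_j(\tau_j).
\]
By (\ref{mono}), $O_j(u)\le\kappa$ whenever $|u|<\tau_j$. Therefore
\begin{equation}\label{odds}
P(j\in S\setminus T\mid Y,\beta_{-j})\le\kappa\,P(j\notin S\mid Y,\beta_{-j}).
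\end{equation}
This is also true if $\tau_j=0$, because the left side is then zero.

\emph{The case $d=0$.} Here $Y=y$. Let $F_j$ be the event that all variables ranked before $j$ are relevant. It is determined by $(y,\beta_{-j})$. By (\ref{odds}),
\[
\E|E_{m_0}\setminus T|=\sum_jP(F_j,\ j\in S\setminus T)\le\kappa\sum_jP(F_j,\ j\notin S)\le\kappa ,
\]
since at most one variable is the first noise variable.

\emph{The case $d\ge1$.} The ranking now also sees $W=(I-\Pi)y$. We control its effect by revealing the coefficients in random order, a device related to the pinning argument of \citet{Mon08}. Let $U_1,\dots,U_p$ be i.i.d.\ uniform on $(0,1)$ and independent of everything else. Let $\mathcal G_j$ be generated by $(U_1,\dots,U_p)$, $Y$ and $(\beta_i:U_i<U_j)$. Put
\[
p_j=P(j\notin S\mid\mathcal G_j),\qquad p_j'=P(j\notin S\mid\mathcal G_j,W).
\]
Kullback--Leibler divergence dominates squared Hellinger distance. Together with the chain rule for mutual information, this gives
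\begin{equation}\label{info}
\sum_j\E\Big(\sqrt{p_j}-\sqrt{p_j'}\Big)^2\le I(\beta;W\mid Y)\le I(\beta;W)\le H .
\end{equation}
The second inequality holds because $Y$ and $W$ are independent given $\beta$. The third is the capacity bound for a $d$-dimensional Gaussian channel.

Now let $F_j$ be the event that $U_j>1/2$ and that no noise variable $i$ with $U_i\le1/2$ is ranked before $j$. It is determined by $(\mathcal G_j,W)$. For the $l$th noise variable in the ranking it has probability $2^{-l}$. Hence $\sum_j\E[1_{F_j}p_j']\le1$, and (\ref{info}) yields
\begin{equation}\label{pj}
\sum_j\E[1_{F_j}p_j]\le2(1+H).
\end{equation}

Put $x=a/(1+\kappa)$. Averaging (\ref{odds}) gives $P(j\in S\setminus T\mid\mathcal G_j)\le\kappa p_j$. On $\{p_j<x\}$ we thus have
\[
P(j\notin T\mid\mathcal G_j)\le a\le2a\,P(j\in T\mid\mathcal G_j).
\]
If $j\in E_{m_0}$ and $U_j>1/2$, then $F_j$ occurs. Using (\ref{pj}), we conclude that
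\[
\tfrac12\,\E|E_{m_0}\setminus T|\le\sum_jP(F_j,\ p_j\ge x)+\sum_jP(j\notin T,\ p_j<x)\le\frac{2(1+H)}{x}+2a\nu .
\]
This is the stated bound. \qed

\subsection{Proof of Theorem \ref{thm:m0}.}\label{pf:m0}

The score of an omitted variable differs from its oracle value $u_j$ by interference from the other variables. Two lemmas control this interference. Both hold under (A1), for every $t>0$.

Given $\varepsilon$, the indicators $1\{j\in T\}$ are independent. Their means have the form $g_j(z_j)$, where $0\le g_j\le\eta$ and $\E g_j(z_j)=\pi_j$. The first lemma uses decoupling, as in the study of random submatrices by \citet{BT87}.

\begin{lemma}\label{lem:dec}
Put $\|h\|_+^2=\|h\|^2+\|Vh\|^2$. There is a random variable $\Xi$ with $\E\Xi^2\le400\,\omega\nu$ such that, for all $h$ supported on $S$,
\[
\sum_{j\in T}|((G-I)h)_j|\le\Xi\,\|h\|_+ .
\]
\end{lemma}

\begin{proof}
For $B\subseteq\{1,\dots,p\}$ define
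\[
\Xi_B=\sup\Big\{\sum_{j\in T\cap B}|(Gf)_j|:\ \supp(f)\subseteq S\setminus B,\ \|f\|_+\le1\Big\}.
\]
Let $\E_B$ denote the average over all $B$, and let $h^B$ be $h$ with its coordinates in $B$ set to zero. Then
\[
\E_B\big[1\{j\in B\}(Gh^B)_j\big]=\tfrac14((G-I)h)_j,\qquad \E_B\|h^B\|_+^2=\tfrac34\|h\|^2+\tfrac14\|Vh\|^2 .
\]
By Cauchy--Schwarz, the inequality of the lemma holds with $\Xi=4(\E_B\Xi_B^2)^{1/2}$.

It remains to show that $\E\Xi_B^2\le25\,\omega\nu$ for each fixed $B$. Condition on $\varepsilon$ and on $(\beta_i)_{i\notin B}$. Write $I_j=1\{j\in T\}$ as $g_j+(I_j-g_j)$, where $g_j=g_j(z_j)$. For $\|f\|_+\le1$,
\[
\sum_jg_j|(Gf)_j|\le\Big(\sum_jg_j\Big)^{1/2}\sqrt\eta\,\|Gf\|\le\Big(\omega\sum_jg_j\Big)^{1/2}.
\]
The right side has unconditional second moment $\omega\nu$.

For the centered part, let $\sigma_j$ be independent random signs. Symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{LT91} each cost a factor of two in $L^2$. Conditionally, they give
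\[
\E\sup_f\Big|\sum_{j\in B}(I_j-g_j)|(Gf)_j|\Big|^2\le16\,\E\sup_f\Big|\sum_{j\in B}\sigma_jI_j(Gf)_j\Big|^2\le16\sum_{j\in B}g_j\sum_{i\in S\setminus B}G_{ij}^2 .
\]
The last step uses $\|f\|\le1$. Since $S$ is independent of $\varepsilon$, the right side has mean at most $16\,\omega\nu$. The triangle inequality in $L^2$ completes the proof.
\end{proof}

The second lemma deals with the coefficients that are not large. There may be many more of them than $|T|$. Put
\[
\Lambda=3\sqrt{\log p},\qquad \bar\theta_j=\theta_j1\{|\theta_j|\le2\Lambda\},\qquad \xi=G\bar\theta,\qquad \zeta=(G-I)\bar\theta .
\]

\begin{lemma}\label{lem:loo}
Let $I_j$ be indicators determined by $(\beta_j,\varepsilon)$, with means $c_j$ not all zero. Let $f:\R\to\R$ be $1$-Lipschitz, acting coordinatewise on vectors, and put
\[
D=\|f(\xi)\|_c+2\Lambda\|V\|\max_j\sqrt{c_j}.
\]
Then $\E\big[D^{-2}\sum_jI_jf(\zeta_j)^2\big]\le8$.
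\end{lemma}

\begin{proof}
Let $D_j$ be the value of $D$ when $\beta_j$ is replaced by zero. This replacement moves $\xi$ by at most $2\Lambda\|V\|$ in Euclidean norm, so $D_j\le2D$. The pair $(\zeta_j,D_j)$ depends only on $\beta_{-j}$, and it equals $(\xi_j,D)$ when $\beta_j=0$. Hence
\[
\E\frac{I_jf(\zeta_j)^2}{D^2}\le4c_j\,\E\frac{f(\zeta_j)^2}{D_j^2}=\frac{4c_j}{1-\eta}\,\E\frac{1\{\beta_j=0\}f(\xi_j)^2}{D^2}\le8\,\E\frac{c_jf(\xi_j)^2}{D^2}.
\]
Sum over $j$.
\end{proof}

\emph{Step 1: choice of scale.} In case (i) put $\gamma_0=0$. Fix $\gamma_0<\gamma_1<\gamma_2<\gamma$. The function $\nu(\cdot)$ is continuous and at most $s$, so we may define
\[
N=\min\{x\ge k_p:\nu(x^{\gamma_1})\le x\},\qquad t=N^{\gamma_1}.
\]
We use this $t$ in (\ref{T}). Then $k_p\le N\le p$ and $\nu\le N$. Moreover, $\nu=N$ if $N>k_p$.

Put $T_0=E_{m_0}\setminus T$. In case (i), $\kappa\le4N^{1-\gamma_1}=o(N)$. In case (ii), $H=O(d\log p)$, with $H=0$ if $d=0$. Therefore
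\[
(1+H)(1+\kappa)=O(N^{1+\gamma_0-\gamma_1}\log^2p)=o(N).
\]
In both cases Theorem \ref{thm:oracle}, with $a\to0$ slowly, gives $\E|T_0|=o(N)$.

By Schur's inequality, every Hadamard power of $G$ has norm at most $\|G\|$. Expanding the $g_j$ in Hermite polynomials gives
\[
\operatorname{Var}\sum_jg_j(z_j)\le\|G\|\sum_j\E g_j(z_j)^2\le\omega\nu .
\]
Thus $\operatorname{Var}|T|\le(1+\omega)\nu$, and we have shown that
\begin{equation}\label{sizes}
|T|=\nu+o_P(N),\qquad |T_0|=o_P(N),\qquad m_0\le\nu+o_P(N).
\end{equation}

We shall prove that
\begin{equation}\label{key}
\hat k\ge\nu-o_P(N)\qquad\text{on the event }\{\hat k\le m_0\}.
\end{equation}
This implies the theorem. Indeed, (\ref{sizes}) and (\ref{key}) give $m_0-\hat k=o_P(N)$ on that event. If $N=k_p$, then $N\le m_0$ on $\{m_0\ge k_p\}$. If $N>k_p$, then $\nu=N$, and (\ref{key}) gives $m_0\ge N-o_P(N)$.

From now on all statements are made on $\{\hat k\le m_0\}$. Let $A=T\cup T_0\subseteq S$. After discarding an event of vanishing probability, we may assume that
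\[
|A|\le2N,\qquad \|z\|_\infty\le\Lambda,\qquad \lambda_{\min}(V_S^\top V_S)\ge\phi .
\]
We have $K=N^{o(1)}$ and $w_j\ge1/(pL)$. For large $p$ it follows that $1+\tau_j\le\Lambda$ for all $j$, and that all vectors in $\mathcal C$ have coordinates bounded by $\Lambda$. Also $\sqrt{2\log(2p/\alpha)}\le\Lambda$.

\emph{Step 2: size of the fitted correction.} Take $b$ supported on $E_{\hat k}\subseteq A$ such that $Z=V^\top(y-Xb)\in\mathcal C$. Put $h_j=\theta_j-\bar\theta_j-\ell_jb_j$, so that
\begin{equation}\label{Z}
Z=z+\xi+Gh .
\end{equation}
Every $j$ with $|\theta_j|>2\Lambda$ belongs to $T$. Hence $h$ is supported on $A$.

Let $f(x)=(|x|-2\Lambda)_+$. By (\ref{Z}), $|\xi_j+(Gh)_j|\le2\Lambda$ for every $j$. This has two consequences:
\[
f(\xi_j)\le|(Gh)_j|,\qquad |(Gh)_j|\le6\Lambda+f(\zeta_j).
\]
Apply Lemma \ref{lem:loo} with $I_j=1\{j\in S\}$. By the first inequality, $D\le\sqrt\omega(\|Vh\|+2\Lambda)$. The second inequality then gives
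\[
\|(Gh)_A\|\le6\Lambda\sqrt{2N}+O_P(\sqrt\omega)(\|Vh\|+2\Lambda).
\]
On the other hand, $\|Vh\|^2=h^\top Gh\le\phi^{-1/2}\|Vh\|\,\|(Gh)_A\|$. Since $\omega\to0$, we obtain
\begin{equation}\label{h}
\|h\|_+=O_P(\Lambda\sqrt N).
\end{equation}

\emph{Step 3: reduction to interference.} For $j\in T\setminus E_{\hat k}$ we have $b_j=0$, and (\ref{Z}) becomes
\[
Z_j=u_j+\zeta_j+((G-I)h)_j .
\]
Put $\Delta=(\gamma_2-\gamma_1)(\log N)/\Lambda$. The normal hazard rate is increasing and is at most $1+\tau_j$ at $\tau_j$. So if $j\in T$ and $|Z_j-u_j|\le\Delta$, then
\[
2\bar\Phi(|Z_j|)\le2\bar\Phi(\tau_j-\Delta)\le tw_je^{\Delta\Lambda}=N^{\gamma_2}w_j .
\]
By (\ref{Ca}) there are at most $KN^{\gamma_2/\gamma}=o(N)$ such indices. Therefore $|T\setminus E_{\hat k}|=o_P(N)$, and (\ref{key}) follows, once we show that
\begin{align}
\#\{j\in T:|\zeta_j|>\Delta/2\}&=o_P(N),\label{I1}\\
\#\{j\in T:|((G-I)h)_j|>\Delta/2\}&=o_P(N).\label{I2}
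\end{align}
By passing to subsequences, it is enough to treat two regimes. In the first, $N\ge p^c$ for some constant $c>0$. In the second, (i) holds and $N\le n_*^{1/10}$.

\emph{Step 4: the regime $N\ge p^c$.} Here $\Delta/\Lambda$ is bounded away from zero. Lemma \ref{lem:dec} and (\ref{h}) give
\[
\sum_{j\in T}|((G-I)h)_j|=O_P(\sqrt\omega\,\Lambda N)=o_P(\Delta N),
\]
which proves (\ref{I2}).

Set $\pi_{p+1}=0$. Then $\|Z\|_\pi^2=\sum_i(\pi_i-\pi_{i+1})\sum_{j\le i}Z_j^2$, and the coefficients are nonnegative by (\ref{mono}). Constraint (\ref{Cb}) and Minkowski's inequality give $\|Z\|_\pi\le\sqrt\nu+\sqrt\omega\Lambda$. Also $\E\|z\|_\pi^2=\nu$ and $\|Gh\|_\pi\le\sqrt\omega\|Vh\|$. From (\ref{Z}) and (\ref{h}) we get $\|\xi\|_\pi=o_P(\Lambda\sqrt N)$. Lemma \ref{lem:loo}, with $f(x)=x$ and $I_j=1\{j\in T\}$, now gives $\sum_{j\in T}\zeta_j^2=o_P(\Delta^2N)$. This proves (\ref{I1}).

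\emph{Step 5: the regime $N\le n_*^{1/10}$.} Now $\Pi=I$, so all the $g_j$ equal one function $g$, and $\pi_j=\nu/p$. Also $\Lambda=n_*^{o(1)}$, and $\Delta\ge1/\Lambda$ for large $p$.

By (\ref{Cb}) with $i=p$, together with (\ref{Z}) and (\ref{h}),
\[
p^{-1/2}\|z+\xi\|\le1+n_*^{-1/2}(\Lambda+\|Vh\|)=1+O_P(n_*^{-2/5}).
\]
The variable $\|z\|^2/p$ has mean one and variance at most $2/n_*$. Given $\beta$, the variable $z^\top\xi/p$ is centered normal with variance at most $\|\xi\|^2/(pn_*)$. Expanding the square yields $\|\xi\|^2/p=O_P(n_*^{-2/5})$. Lemma \ref{lem:loo}, with $f(x)=x$ and $I_j=1\{j\in T\}$, gives
\[
\sum_{j\in T}\zeta_j^2=O_P(Nn_*^{-2/5})=o_P(\Delta^2N).
\]
This proves (\ref{I1}).

For (\ref{I2}), call distinct $i$ and $j$ \emph{neighbors} if $|G_{ij}|>n_*^{-1/5}$. Each index has at most $\|G\|n_*^{2/5}=pn_*^{-3/5}$ neighbors. Uniformly over the indices $j$ with no neighbor in $A$,
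\[
|((G-I)h)_j|\le n_*^{-1/5}\sqrt{|A|}\,\|h\|=O_P(\Lambda n_*^{-1/10})=o_P(\Delta).
\]
It is thus enough to show that only $o_P(N)$ elements of $T$ have a neighbor in $A=T\cup T_0$.

First consider neighbors in $T$. The function $\bar g(x)=g(x)+g(-x)$ is even, is at most $2\eta$, and has Gaussian mean $2\nu/p$. Its Hermite expansion has no linear term. Hence, for $i\ne j$,
\[
P(i,j\in T)\le\E\,\bar g(z_i)\bar g(z_j)\le4(\nu/p)^2+4G_{ij}^2\,\eta\nu/p .
\]
The expected number of ordered pairs of neighbors in $T$ is therefore at most $4\nu^2n_*^{-3/5}+4\omega\nu=o(N)$.

Next consider neighbors in $T_0$. Let $j\ne j'$ be indices that are not neighbors. Since $\Lambda^2n_*^{-1/5}\to0$, for large $p$ the density of $(z_j,z_{j'})$ on $[-\Lambda,\Lambda]^2$ is at most twice the product of its marginals. Count the triples $(i,j,j')$ in which $j,j'\in T$ form such a pair, $|z_j|,|z_{j'}|\le\Lambda$, and $i\in S$ is a neighbor of both. Their expected number is at most
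\[
p\eta\cdot(pn_*^{-3/5})^2\cdot2(\nu/p)^2=2s\nu^2n_*^{-6/5}\le2\omega\to0 .
\]
So with probability tending to one there is no such triple. In that case, among the elements of $T$ that have no neighbor in $T$, no two share a neighbor in $S$. At most $|T_0|=o_P(N)$ of them can then have a neighbor in $T_0$. This proves (\ref{I2}) and the theorem. \qed

\subsection{Proof of Theorem \ref{thm:strict}.}\label{pf:strict}

Use the preceding proof with $k_p=\nu(1)$. Since $t\ge1$, we have $k_p\le\nu\le N$. Hence $\nu=N$, whether or not $N>k_p$. By (\ref{key}), $m_0\ge\hat k\ge(1-o_P(1))\nu(1)$ on the event $\{\hat k\le m_0\}$. \qed

\subsection{Proof of Theorem \ref{thm:fixed}.}\label{pf:fixed}

Let $e_1,\dots,e_p$ be the standard basis. Put $a=1-1/\log p$ and $\rho=(1-a^2/q)^{1/2}$. Form $B=\lceil\sqrt p\,\rceil$ disjoint blocks of indices, each with $q$ parents and one child. The column of a child $c$ is
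\[
x_c=\frac aq\sum_{i\text{ parent of }c}e_i+\rho e_c ,
\]
and every other column is $x_j=e_j$. The eigenvalues of $X^\top X$ are $1$ and $1\pm a/\sqrt q$.

Let $\beta^0$ equal $p$ on the parents and zero elsewhere. Let $\beta^1$ differ from $\beta^0$ only in being $1/p$ on the children. Since $\|X(\beta^1-\beta^0)\|=\sqrt B/p$, the two laws of $y$ have total variation distance $o(1)$.

We work under $\beta^0$, on the event $\|\varepsilon\|_\infty\le\Lambda$, whose probability tends to one. The Lasso solution is unique and separates over blocks. The variables outside the blocks enter at values $\lambda\le\Lambda$. By the optimality conditions, the coefficient of child $c$ is zero at $\lambda$ if and only if
\begin{equation}\label{kkt}
\Big|\frac aq\sum_{i\text{ parent of }c}\min(y_i,\lambda)+\rho\varepsilon_c\Big|\le\lambda .
\end{equation}
For $\lambda\ge p/2$ and large $p$, the left side is at most $a\lambda+\Lambda<\lambda$. Each parent $i$ therefore enters at $\lambda=y_i>p/2$, and the parents fill the first $Bq$ positions.

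At $\lambda=2\Lambda$, condition (\ref{kkt}) fails whenever $\rho\varepsilon_c>2\Lambda/\log p$. This threshold tends to zero. So with probability tending to one, at least $B/3$ children enter before any variable outside the blocks.

The event that the ranking starts with all parents, followed by at least $B/3$ children, depends only on $y$. Its probability thus tends to one under both $\beta^0$ and $\beta^1$. On this event $m_1=Bq$ under $\beta^0$, while $m_0\ge Bq+B/3$ under $\beta^1$. Consequently
\[
P_{\beta^1}(\tilde k\le Bq)\ge P_{\beta^0}(\tilde k\le m_1)-o(1)\ge1-\alpha-o(1),
\]
and the claim follows. \qed

\end{document}
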